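# Screening with Derivative Measurements: A Polynomial–Exponential Dichotomy for Smooth Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process (GP) solvers for partial differential equations (PDEs) work with dense kernel matrices of pointwise and derivative measurements. Chen, Owhadi and Schäfer proved that, for Green functions of elliptic operators, the inverse Cholesky factors of these matrices can be truncated at $C\log(N/\epsilon)$ point spacings. High-order accuracy needs smooth kernels, so it matters how $C$ depends on the smoothness.

We show that an algebraic property of the measurements decides this. Take the Dirichlet Green function of $(-\Delta)^s$ on a cube in dimension $d\ge2$. Measure values at quasi-uniform points, and a fixed set of homogeneous constant-coefficient derivatives at some or all of them. If the symbols of the measurements span a space closed under differentiation, then $C=O(s^2\log s)$. Otherwise there are such configurations that force $C\ge e^{cs}$. For value-and-Laplacian data and planar value-and-Hessian data, the uniform grid is one of them.

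The same condition governs the Gaussian kernel. For closed measurements at arbitrary points, with kernel matrix $\Theta$, it suffices to keep $O(\log^{2d}(N\operatorname{cond}\Theta/\epsilon))$ entries per column. Without closure, the truncation radius may have to be a power of $N$ point spacings. The measurements of a PDE can always be closed without changing its GP solution.

## 1. Introduction

A GP is said to screen when conditioning on nearby data makes distant data almost irrelevant. Screening is the reason that dense kernel matrices have nearly sparse inverse Cholesky factors. This paper studies how screening depends on the smoothness of the kernel when the data include derivatives.

### 1.1. The context

The GP method of [6] reduces a nonlinear PDE to the problem

$$\min_{z\in\mathbb R^N} z^T\Theta^{-1}z\quad\text{subject to}\quad F(z)=y. \tag{1.1}$$

Here $\Theta$ is the covariance matrix of the values and derivatives that the PDE involves at the collocation points.

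Chen, Owhadi and Schäfer [7] asked how derivative information affects screening. They ordered the values from coarse to fine and placed the derivatives last. For Green functions of local elliptic operators, they proved that a truncation radius of $\rho=C\log(N/\epsilon)$ point spacings gives an $\epsilon$-accurate factor with $O(N\rho^d)$ entries. Their theorem treats all choices of derivatives alike.

The convergence order of the GP method grows with the smoothness $s$ of the kernel [3], and the original experiments in [6] use the Gaussian kernel. The experiments in [7] show that smoother kernels need larger $\rho$. Appendix D.2 of [7] suggests, without proof, that the constants are polynomial in $s$. The Gaussian kernel is outside that theory.

### 1.2. Contributions and organization

We call measurements *closed* if their symbols at each point span a space closed under differentiation. For example, $(u,\nabla u,\Delta u)$ is closed and $(u,\Delta u)$ is not. All symbols in this paper are homogeneous polynomials.

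- **A dichotomy** (Theorem 4.1). For $(-\Delta)^s$ on a cube with $d\ge2$, the worst-case constant $C$ over quasi-uniform configurations is polynomial in $s$ if the measurements are closed. It is at least exponential otherwise. As in [7], a configuration may contain points that carry only a value.
- **Explicit screening lengths** (Theorems 4.2 and 4.3). For closed measurements and $(-\Delta)^s$, the decay length is at most $500s$ fill distances, in every dimension. For closed measurements and the Gaussian kernel, we prove sparsity of the factor on arbitrary point sets, with polylogarithmic dependence on the condition number.
- **Failure on uniform grids** (Theorem 4.6). The exponential lower bound applies to the measurements of the nonlinear elliptic and Monge–Ampère examples of [7], on uniform grids. It holds for Matérn and Gaussian kernels too.
- **A remedy** (Proposition 2.2). Adding the missing derivatives as free variables leaves the solution of (1.1) unchanged and puts the problem in the closed case.

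The obstruction is easy to picture. On $h\mathbb Z^d$, the function $A(x)\sin(\pi x_1/h)$ has zero values and Laplacian $\pm(2\pi/h)\partial_1A$. Recovering the amplitude $A$ from these data requires integration along whole grid lines. The GP can avoid this only by using higher frequencies, which a smooth prior penalizes exponentially. If the gradient is measured too, $A$ can be read off locally. We prove that every non-closed set of measurements has a resonance of this kind.

Sections 2 and 3 describe the measurements and the algorithm. Section 4 states the results, and the appendices prove them.

### 1.3. Related work

#### 1.3.1. Fast solvers for kernel matrices

The factorization we analyze is Vecchia's approximation [23], in the Kullback–Leibler (KL) form of [18], with the ordering of [7]. Hierarchical matrices [1] and samplets [11] give other compressed inverses for kernels of finite smoothness, with constants that may depend on the kernel. Recent work treats compressed multiscale collocation [2] and Vecchia approximations with gradients in high dimension [21]. The severe ill-conditioning of the Gaussian kernel is discussed in [13].

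#### 1.3.2. Screening effects

Stein's spectral condition for screening [22] excludes the Gaussian kernel. Exponential decay at a fixed Sobolev order is proved in [10, 16, 19] and, with derivative measurements, in [7]. General bounds for banded matrices [9] give a decay length proportional to $\sqrt{\operatorname{cond}\Theta}$. Our upper bounds use the exponential conjugation of Combes and Thomas [8].

#### 1.3.3. Hermite and lacunary interpolation

Closed measurements are the data of ideal, or Hermite, interpolation [4]. Non-closed ones belong to lacunary interpolation, which has long been known to be singular for some node sets [14]. To our knowledge, this distinction has not been shown before to govern screening.

## 2. Measurements in the GP method

### 2.1. Notation

A *measurement* is a functional $\phi(u)=(p(\partial)u)(x)$. Its *symbol* $p$ is a real homogeneous polynomial of degree at most $J$. It is a *Dirac* measurement if $p=1$, and a *derivative* measurement if $\deg p\ge1$.

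A *family* $\boldsymbol\phi=(\phi_1,\dots,\phi_N)$ has symbols $p_i$ and locations $x_i$, which may repeat. We require a Dirac at every location. We also require the symbols at each location to be orthonormal for

$$\langle p,q\rangle=(p(\partial)q)(0).$$

For the partial derivatives $D^\gamma$, or for the Laplacian, this is only a normalization. We write $V_x$ for the span of the symbols at $x$, and $\Theta=K(\boldsymbol\phi,\boldsymbol\phi)$ for the covariance matrix under a kernel $K$.

### 2.2. Closed measurements

**Definition 2.1.** A space $V$ of polynomials is *closed* if $\partial_kV\subset V$ for $k=1,\dots,d$. A family is closed if every $V_x$ is closed.

The three examples of [7] give the following spaces.

| PDE | Symbols | Missing symbols |
|---|---|---|
| Nonlinear elliptic | $1,\ \lvert\xi\rvert^2$ | $\xi_1,\dots,\xi_d$ |
| Burgers, discretized in time | $1,\ \xi,\ \xi^2$ | none |
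| Monge–Ampère | $1,\ \xi_1^2,\ \xi_1\xi_2,\ \xi_2^2$ | $\xi_1,\ \xi_2$ |

The *closure* of a family is obtained by extending the symbols at each $x$ to a homogeneous orthonormal basis of $\operatorname{span}\{D^\gamma p:p\in V_x,\ \gamma\in\mathbb N^d\}$. This multiplies $N$ by at most $\binom{J+d}{d}$. Let $\bar\Theta$ be the kernel matrix of the closure.

**Proposition 2.2.** Suppose $\bar\Theta$ is positive definite. The minimizers of (1.1) are exactly the $z$-components of the minimizers of $(z,z')^T\bar\Theta^{-1}(z,z')$ subject to $F(z)=y$.

*Proof.* The matrix $\Theta$ is a principal submatrix of $\bar\Theta$. By the Schur complement formula, the minimum over $z'$ is $z^T\Theta^{-1}z$. ∎

This extends the device of [7], where a term $0\cdot u$ is added to the PDE to supply the Diracs.

## 3. The sparse Cholesky factorization algorithm

We recall the algorithm of [7, 18].

### 3.1. Reordering and sparsity pattern

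Let $X\subset\Omega$ be the set of the $M$ distinct locations. The Diracs come first, in maximin order: $x_j$ maximizes

$$l_j=\operatorname{dist}(x_j,\{x_1,\dots,x_{j-1}\}\cup\partial\Omega).$$

The derivative measurements follow, with $l_j=l_M$. We order them by nondecreasing degree. Differentiation lowers the degree, so *every initial segment of a closed family is then closed*.

The sparsity pattern is

$$S_\rho=\{(i,j):i\le j,\ |x_i-x_j|\le\rho l_j\}.$$

By ball packing, it has $O(\rho^d)$ entries per column for $\rho\ge1$.

### 3.2. KL minimization

Let $S$ be an upper triangular pattern that contains the diagonal, and put $I_j=\{i:(i,j)\in S\}$. The *KL factor* minimizes $\operatorname{KL}(\mathcal N(0,\Theta)\,\|\,\mathcal N(0,(UU^T)^{-1}))$ over matrices $U$ with pattern $S$. By [18] and [7, Appendix C], its columns are

$$U_{I_j,j}=\frac{(\Theta_{I_j,I_j})^{-1}e_j}{\sqrt{e_j^T(\Theta_{I_j,I_j})^{-1}e_j}}. \tag{3.1}$$

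Column $j$ costs $O(|I_j|^3)$ operations. We write $U^\rho$ for the KL factor with pattern $S_\rho$.

We measure accuracy by

$$\operatorname{err}(U)=\|U^T\Theta U-I\|_{\rm Fro},\qquad \kappa(U)=\operatorname{cond}(\Theta^{1/2}UU^T\Theta^{1/2}).$$

If $U$ is square and $\operatorname{err}(U)\le\epsilon$, then $(1-\epsilon)\Theta^{-1}\preceq UU^T\preceq(1+\epsilon)\Theta^{-1}$.

**Remark 3.1.** We propose to apply this algorithm to the closure. The resulting factor evaluates the objective of Proposition 2.2 and its gradient. Two triangular solves also apply $\bar\Theta$, and hence $\Theta$, which is how the Gauss–Newton method of [7] uses the factor. ◊

## 4. Theoretical study

### 4.1. Set-up

**Kernels.** We use the unitary Fourier transform and write $\|u\|_k=\||\xi|^k\hat u\|_{L^2}$. We consider three kernels.

- **(D)** The Dirichlet Green function of $(-\Delta)^s$ on an open set $\Omega\subset(0,1)^d$, for an integer $s>J+d/2$. It is the reproducing kernel of $(H_0^s(\Omega),\|\cdot\|_s)$. The locations lie in $\Omega$.
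- **(M)** The Matérn kernel on $\mathbb R^d$ with spectral density $(\alpha^2+|\xi|^2)^{-s}$, for $\alpha>0$ and real $s>J+d/2$.
- **(G)** The Gaussian kernel $\exp(-|x-y|^2/2\sigma^2)$ on $\mathbb R^d$.

In each case $\Theta$ is positive definite.

**Physical points.** For (D), the fill distance is $h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X\cup\partial\Omega)$. The separation $q=l_M$ is the least distance from a point of $X$ to another such point or to $\partial\Omega$. The *homogeneity* of $X$ is $q/h_X$, as in [7].

### 4.2. The dichotomy

Let $V\ni1$ be spanned by homogeneous polynomials of degree at most $J$. A *$V$-family* is a family in which each $V_x$ is either $V$ or $\operatorname{span}\{1\}$.

Take the kernel (D) on $\Omega=(0,1)^d$. Let $C_V(s,\delta)$ be the infimum of the constants $C$ such that

$$\rho\ge C\log(N/\epsilon)\quad\Longrightarrow\quad\operatorname{err}(U^\rho)\le\epsilon$$

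for all $0<\epsilon\le1/2$ and all $V$-families of homogeneity at least $\delta$.

**Theorem 4.1.** Let $d\ge2$.

1. If $V$ is closed, then $C_V(s,\delta)\le Cs^2\log(2s)$, where $C$ depends only on $d$, $J$ and $\delta$.
2. If $V$ is not closed, there are $c,\delta_0,s_0>0$ such that $C_V(s,\delta)\ge e^{cs}$ for all $\delta\le\delta_0$ and $s\ge s_0$. This holds for every ordering of the derivative measurements.

So the polynomial dependence on $s$ suggested in [7] holds exactly for closed $V$. The proof, in Appendix C, combines the results of the next two subsections.

### 4.3. The closed case

In this subsection $d\ge1$. For (G) we measure lengths in units of $\sigma$, so that $\sigma=1$. We put $L=\log(2N\operatorname{cond}\Theta)$.

**Theorem 4.2.** For every closed family,

$$|(\Theta^{-1})_{ij}|\le B\,\|\Theta^{-1}\|\exp(-|x_i-x_j|/\ell),$$

with the following values of $\ell$ and $B$.

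- For (D): $\ell=500\,s\,h$ for any $h\ge h_X$, and $B=4(1+1/\ell)^{2s+2J}$.
- For (M): $\ell=6s/\alpha$ and $B=2(1+1/\ell)^{2J}$.
- For (G): $\ell=C\sqrt L$ and $B=C$, where $C$ depends only on $d$ and $J$.

For (D), the length $\ell$ does not depend on the dimension, the order of the derivatives, the regularity of $\partial\Omega$, or the separation of the points. Its order $sh$ is the decay length of cardinal splines of degree $2s-1$ (cf. [20]). For (M), the length is tied to the kernel's lengthscale, and it is of order $sh$ only when $\alpha$ is of order $1/h$.

**Theorem 4.3.** Consider a closed family and $0<\epsilon\le1/2$. All constants below depend only on $d$ and $J$.

1. For (D) and homogeneity at least $\delta$, we have $\operatorname{err}(U^\rho)\le\epsilon$ whenever
$$\rho\ge C(1+\delta^{-1})\,s\,\big(s\log(s/q)+\log(N/\epsilon)\big).$$
2. For (G), take arbitrary locations and any ordering in which the degrees at each location are nondecreasing. Put $L_\epsilon=L+\log(1/\epsilon)$. The KL factor with pattern
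$$\{(i,j):i\le j,\ |x_i-x_j|\le C\sqrt L\,L_\epsilon\}$$
has $\operatorname{err}(U)\le\epsilon$. It has $O(L_\epsilon^{2d})$ entries per column, so (3.1) costs $O(NL_\epsilon^{6d})$ operations. If distinct locations are at least $q$ apart, then $L\le C(\log(2N)+q^{-2})$.

Both theorems are proved in Appendix A. The key fact is that multiplication by $e^{\mu\cdot x}$ maps the span of a closed family to itself.

### 4.4. The non-closed case

A *cell* is a family of $m$ measurements with locations $y_a\in[0,1)^d$ and symbols $p_a$. Its *repetition with period $h$* places $p_a$ at $h(k+y_a)$ for all $k\in\mathbb Z^d$. The response of the cell to a plane wave is

$$g(\xi)=\big(e^{\mathrm i\xi\cdot y_a}p_a(\mathrm i\xi)\big)_{a=1}^m.$$

**Definition 4.4.** A cell is *resonant* if there are $\theta\in\mathbb R^d\setminus2\pi\mathbb Z^d$ and $R>0$ with the following two properties.

1. The ball $|\xi|\le R$ contains exactly $m$ points $\xi^1,\dots,\xi^m$ of $\theta+2\pi\mathbb Z^d$.
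2. The polynomial
$$D(\eta)=e^{-\mathrm i\eta\cdot\sum_ay_a}\det\big[g(\xi^1+\eta),\dots,g(\xi^m+\eta)\big]$$
vanishes at $0$ but not identically.

We always take $R=\max_b|\xi^b|$.

Two resonant cells consist of a single point, so their repetitions are uniform grids.

- **Value and Laplacian.** Take $\theta=\pi e_1$. The frequencies are $\pm\pi e_1$, and $D$ is a nonzero multiple of $|\eta+\pi e_1|^2-|\eta-\pi e_1|^2=4\pi\eta_1$.
- **Value and Hessian, $d=2$.** Take $\theta=(\pi,\pi)$. The frequencies are $\pi(t_1,t_2)$ with $t_1,t_2=\pm1$. Evaluate $1,\xi_1^2,\xi_2^2,\xi_1\xi_2$ at $\xi=\eta+\pi t$ and expand in $1,t_1,t_2,t_1t_2$. The coefficient matrix is triangular with diagonal $1,2\pi\eta_1,2\pi\eta_2,\pi^2$. So $D$ is a nonzero multiple of $\eta_1\eta_2$.

**Theorem 4.5.** Let $d\ge2$, and let $V$ be as in Section 4.2. If $V$ is not closed, then some $V$-family is a resonant cell.

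Call a real matrix $U$ with $N$ rows *$r$-local* if every column with a nonzero entry in a derivative row is supported on locations of diameter at most $r$. The other columns are unrestricted, and $U$ need not be square or triangular. The factor $U^\rho$ is $2\rho l_M$-local. The supernodes of [7] change this only by a constant factor.

**Theorem 4.6.** For each resonant cell there are constants $c,C,s_0>0$ and $\Gamma\ge1$ with the following property. Let $s\ge s_0$ and $0<h\le1$. Take any family that agrees in $[\frac14,\frac34]^d$ with the repetition of the cell with period $h$. Let the kernel be one of

- (D) on $(0,1)^d$;
- (M) with $1\le\alpha\le1/h$;
- (G) with $\sigma=h\sqrt s$.

Then, for $\rho\ge1$, every $\rho h$-local matrix $U$ satisfies

$$\kappa(U)\ge c\,(\rho s)^{-C}\min\{e^{cs},\ \Gamma^{-s}h^{-1}\}. \tag{4.1}$$

If all $|\xi^b|$ are equal, as in the two grid examples, one can take $\Gamma=1$.

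Thus, on fine grids, a factor whose radius is polynomial in $s$ is exponentially poor even as a preconditioner. Theorems 4.5 and 4.6 are proved in Appendix B. When the smoothness grows logarithmically with $N$, the two cases have different complexities.

**Corollary 4.7.** Repeat a resonant cell with period $h$ and keep the points in $[h,1-h]^d$. Let $s=\lceil c_1\log(1/h)\rceil$ for a sufficiently small fixed $c_1>0$. Use (D) on $(0,1)^d$, or (G) with $\sigma=h\sqrt s$. Then the following hold for all small $h$.

1. Every $\rho h$-local $U$ with $\kappa(U)\le3$ has $\rho\ge N^c$.
2. For $0<\epsilon\le1/2$, the closure has a KL factor with $\operatorname{err}(U)\le\epsilon$ and $O(\log^{3d}(N/\epsilon))$ entries per column. For (G), the exponent is $2d$.

## 5. Conclusions

At a fixed smoothness, Diracs at every point are enough for screening [7]. For smooth kernels, the choice of derivatives matters as well. Closed measurements screen on a length linear in $s$, while every non-closed set can require a radius exponential in $s$. The remedy is to carry the missing derivatives as free variables.

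Several questions remain open. For a general non-closed $V$, our construction needs $d\ge2$ and uses some points that carry only a Dirac. The lower bounds concern periodic configurations, and we have not optimized their constants or tested the remedy numerically. Finally, our results concern the matrix $\Theta$ in (1.1). They do not bound the number of Gauss–Newton or conjugate gradient iterations.

## Appendix A. Proofs for closed measurements

For $z\in\mathbb C^N$, put

$$E_z(\xi)=\sum_iz_i\phi_i(e^{\mathrm i\xi\cdot x}).$$

If $K(x,y)=\int\widehat K(\xi)e^{\mathrm i\xi\cdot(x-y)}d\xi$, then $z^*\Theta z=\int\widehat K|E_z|^2$.

For (D), we have $z^*\Theta z=\sup_u|\sum_iz_i\phi_i(u)|^2/\|u\|_s^2$. We extend functions in $H_0^s(\Omega)$ by zero. Since $\Omega\subset(0,1)^d$, Poincaré's inequality gives

$$\|u\|_0\le\|u\|_1\le\dots\le\|u\|_s. \tag{A.1}$$

We also use the following cutoffs [12, Theorem 1.4.2]. Given a compact set, a width $t>0$ and an integer $s\ge1$, there is a smooth $\chi$ that equals $1$ near the set, is supported within distance $t$ of it, and satisfies

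$$|D^\gamma\chi|\le(C_d\,s/t)^{|\gamma|}\qquad(|\gamma|\le s). \tag{A.2}$$

### A.1. Functions with scattered zeros

Inequalities of the following type are classical [15, 17]. We need a constant that is uniform in both $s$ and $d$.

**Lemma A.1.** Let $s>d/2$ be an integer and $u\in H^s(\mathbb R^d)$. If every closed ball of radius $h$ contains a zero of $u$, then

$$\|u\|_k\le(100h)^{s-k}\|u\|_s\qquad(0\le k\le s).$$

*Proof.* By scaling and Hölder's inequality, it suffices to treat $h=1$ and $k=0$.

Suppose $\hat v$ is supported in $|\xi|\le R$. The $L^2$ norm of the full tensor $\nabla^jv$ is $\|v\|_j\le R^j\|v\|_0$. Taylor's series therefore gives

$$\Big\|\sup_{|y|\le r}|v(\cdot+y)-v|\Big\|_0\le(e^{rR}-1)\|v\|_0. \tag{A.3}$$

Write $u=\sum_{j\ge0}u_j$, where $u_0$ has frequencies $|\xi|\le1/2$ and $u_j$ has frequencies $2^{j-2}<|\xi|\le2^{j-1}$. The series converges uniformly because $\hat u\in L^1$. Since $u$ has a zero within distance $1$ of each $x$,

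$$|u_0(x)|\le\sup_{|y|\le1}|u_0(x+y)-u_0(x)|+\sum_{j\ge1}\sup_{|y|\le1}|u_j(x+y)|.$$

The unit ball is covered by at most $(3\cdot2^{j-1})^d$ balls of radius $2^{1-j}$. By (A.3), the $j$th term of the sum has $L^2$ norm at most

$$e\,(3\cdot2^{j-1})^{d/2}\|u_j\|_0\le e\,3^{d/2}\,2^s\,2^{-(j-1)(s-d/2)}\|u\|_s.$$

As $s-d/2\ge1/2$, these bounds sum to at most $5.4\cdot6^s\|u\|_s$. Applying (A.3) to $u_0$ gives

$$(2-e^{1/2})\|u_0\|_0\le5.4\cdot6^s\|u\|_s.$$

Also $\|u-u_0\|_0\le2^s\|u\|_s$. Hence $\|u\|_0\le16\cdot6^s\|u\|_s\le100^s\|u\|_s$. ∎

### A.2. Proof of Theorem 4.2

For $\mu\in\mathbb R^d$, let $\tau_\mu p=p(\cdot+\mu)=e^{\mu\cdot\nabla}p$. A finite-dimensional space of polynomials is closed exactly when it is invariant under every $\tau_\mu$.

In the inner product of Section 2.1, the operator $\mu\cdot\nabla$ has norm at most $\sqrt k\,|\mu|$ on polynomials of degree at most $k$. To see this, rotate $\mu$ to a coordinate axis and use the orthogonal basis of monomials. It follows that $\|\tau_\mu\|\le(1+|\mu|)^J$ in degree at most $J$.

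Leibniz's rule gives $p(\partial)(e^{\mu\cdot x}u)=e^{\mu\cdot x}(\tau_\mu p)(\partial)u$. For a closed family there is therefore a matrix $T_\mu$, block diagonal by location, with

$$\boldsymbol\phi(e^{\mu\cdot x}u)=T_\mu\boldsymbol\phi(u),\qquad T_\mu^{-1}=T_{-\mu},\qquad |T_\mu e_j|\le(1+|\mu|)^Je^{\mu\cdot x_j}.$$

Set $A_\mu=T_\mu^T\Theta^{-1}T_{-\mu}$. Then

$$|(\Theta^{-1})_{ij}|=|(T_{-\mu}e_i)^TA_\mu T_\mu e_j|\le(1+|\mu|)^{2J}\|A_\mu\|\,e^{\mu\cdot(x_j-x_i)}.$$

Choose $\mu$ of length $1/\ell$ in the direction of $x_i-x_j$. It remains to bound $\|A_\mu\|$.

**Kernel (D).** Let $a$ be the inner product associated with $\|\cdot\|_s$. Define

$$a_\mu(v,v')=a(e^{-\mu\cdot x}v,e^{\mu\cdot x}v'),\qquad [v]=\big\|(|\xi|+|\mu|)^s\hat v\big\|_{L^2}.$$

The form $a_\mu$ has symbol $((\xi+\mathrm i\mu)\cdot(\xi+\mathrm i\mu))^s$. This differs from $|\xi|^{2s}$ by at most $(|\xi|+|\mu|)^{2s}-|\xi|^{2s}$. So, for real $v,v'\in H_0^s(\Omega)$,

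$$|a_\mu(v,v')|\le[v][v'],\qquad a_\mu(v,v)\ge2\|v\|_s^2-[v]^2.$$

Suppose $\boldsymbol\phi(w)=0$. Then $w$ vanishes on $X$ and outside $\Omega$. By Lemma A.1 and the binomial theorem,

$$[w]^2\le(1+100h|\mu|)^{2s}\|w\|_s^2\le e^{2/5}\|w\|_s^2\le\tfrac32\|w\|_s^2.$$

Hence $a_\mu(w,w)\ge\frac13[w]^2$ for such $w$.

Let $\psi_z$ be the function of least norm with $\boldsymbol\phi(\psi_z)=z$. It satisfies $a(\psi_z,v)=\boldsymbol\phi(v)^T\Theta^{-1}z$ for all $v$. By (A.1),

$$[\psi_z]\le(1+|\mu|)^s\|\Theta^{-1}\|^{1/2}|z|.$$

Put $w=e^{\mu\cdot x}\psi_{T_{-\mu}z}-\psi_z$. Then $\boldsymbol\phi(w)=0$, and

$$a_\mu(w+\psi_z,v)=\boldsymbol\phi(v)^TA_\mu z\qquad\text{for all }v.$$

Taking $v=w$ gives $[w]\le3[\psi_z]$. Taking $v=\psi_{z'}$ then gives $|z'^TA_\mu z|\le4[\psi_z][\psi_{z'}]$. Thus $\|A_\mu\|\le4(1+|\mu|)^{2s}\|\Theta^{-1}\|$.

**Kernel (M).** The matrix $A_\mu^{-1}=T_\mu\Theta T_{-\mu}^T$ is the kernel matrix of $e^{\mu\cdot(x-y)}K(x,y)$. By a contour shift, this kernel has spectral density $\widehat K(\xi+\mathrm i\mu)=(1+\zeta)^{-s}\widehat K(\xi)$, where

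$$|\zeta|=\frac{\big|2\mathrm i\mu\cdot\xi-|\mu|^2\big|}{\alpha^2+|\xi|^2}\le\frac{|\mu|}{\alpha}+\frac{|\mu|^2}{\alpha^2}\le\frac2{9s}.$$

Since $s>1/2$, we have $|(1+\zeta)^{-s}-1|\le(1-\frac2{9s})^{-s}-1\le\frac12$. So $z^TA_\mu^{-1}z\ge\frac12z^T\Theta z$ for real $z$, and $\|A_\mu\|\le2\|\Theta^{-1}\|$.

**Kernel (G).** Here $e^{\mu\cdot(x-y)}K(x,y)=e^{|\mu|^2/2}e^{-|x-y-\mu|^2/2}$. For real $z$ and a standard Gaussian vector $\xi$, this gives

$$z^TA_\mu^{-1}z=e^{|\mu|^2/2}\,\mathbb E\big[\cos(\mu\cdot\xi)\,|E_z(\xi)|^2\big].$$

The cosine is at least $1/2$ unless $|\mu\cdot\xi|>1$. That event has probability at most $2e^{-1/(2|\mu|^2)}$. Also $|E_z(\xi)|^2\le CN(1+|\xi|)^{2J}|z|^2$. For $|\mu|\le1$, Cauchy–Schwarz therefore yields

$$z^TA_\mu^{-1}z\ge\tfrac12z^T\Theta z-CNe^{-1/(4|\mu|^2)}|z|^2.$$

A Dirac has variance $1$, so $\lambda_{\min}(\Theta)\ge1/\operatorname{cond}\Theta$. If $1/|\mu|$ is a large multiple of $\sqrt L$, the right side is at least $\frac14\lambda_{\min}(\Theta)|z|^2$. Hence $\|A_\mu\|\le4\|\Theta^{-1}\|$. ∎

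### A.3. Proof of Theorem 4.3

Write $\Theta_j$ for the leading $j\times j$ block of $\Theta$. The next lemma is the comparison argument of [18] with explicit constants.

**Lemma A.2.** Let $0<\epsilon<1$. Suppose that

$$|(\Theta_j^{-1})_{ij}|\le\frac{\epsilon}{2N\|\Theta\|}$$

for all $i<j$ with $(i,j)\notin S$. Then the KL factor $U$ with pattern $S$ has $\operatorname{err}(U)\le\epsilon$.

*Proof.* Let $\Theta^{-1}=U^\star U^{\star T}$ with $U^\star$ upper triangular. Then

$$U^\star_{ij}=(\Theta_j^{-1})_{ij}\big/\sqrt{(\Theta_j^{-1})_{jj}},\qquad (\Theta_j^{-1})_{jj}\ge1/\|\Theta\|.$$

Let $Y$ be the part of $U^\star$ outside $S$. The hypothesis gives $\|\Theta\|\,\|Y\|_{\rm Fro}^2\le\epsilon^2/4$.

Twice the KL divergence of a factor $U$ equals $\operatorname{tr}(U^T\Theta U)-N-\log\det(U^T\Theta U)$. The matrix $Y$ is strictly upper triangular and $\Theta U^\star$ is lower triangular. So for the factor $U^\star-Y$ this quantity equals $\operatorname{tr}(Y^T\Theta Y)\le\epsilon^2/4$.

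By optimality of the KL factor, the eigenvalues $t_k$ of $U^T\Theta U$ satisfy $\sum_k(t_k-1-\log t_k)\le\epsilon^2/4$. Finally, $t-1-\log t\ge\frac14\min\{(t-1)^2,1\}$ for $t>0$. ∎

In both parts of the theorem, each $\Theta_j$ comes from a closed family. Moreover $\|\Theta_j^{-1}\|\le\|\Theta^{-1}\|$ and $\operatorname{cond}\Theta_j\le\operatorname{cond}\Theta$. Let $\ell_j$ and $B_j$ be the values in Theorem 4.2 for $\Theta_j$. By Lemma A.2, it suffices that column $j$ contain all earlier measurements within distance

$$\ell_j\log(2NB_j\operatorname{cond}\Theta/\epsilon). \tag{A.4}$$

**Part 1.** By the maximin ordering, the first $j$ measurements have fill distance at most $l_j+h_X\le(1+\delta^{-1})l_j$. We may therefore take

$$\ell_j=500s(1+\delta^{-1})l_j,\qquad B_j\le4(2/q)^{4s}.$$

By (A.1) and the Sobolev embedding at the fixed order $\lfloor d/2\rfloor+J+1\le s$, we have $\Theta_{ii}\le C$. So $\|\Theta\|\le CN$.

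Take $\chi$ from (A.2) for the set $\{x_i\}$ and width $q/2$. The function $p_i(x-x_i)\chi(x)$ has measurement vector $e_i$ and norm at most $(Cs/q)^s$. Hence $(\Theta^{-1})_{ii}\le(Cs/q)^{2s}$, and

$$\operatorname{cond}\Theta\le CN^2(Cs/q)^{2s}.$$

Substituting in (A.4) and using $q\le1/2$ proves Part 1.

**Part 2.** The accuracy follows directly from (A.4).

To count entries, we show that a ball of radius $\sqrt L$ contains $O(L^d)$ measurements. Center the ball at $0$ and write

$$K(x,y)=\sum_\gamma f_\gamma(x)f_\gamma(y),\qquad f_\gamma(x)=e^{-x\cdot x/2}\,x^\gamma/\sqrt{\gamma!}.$$

For $x_i$ in the ball, Cauchy's formula on the unit polydisc about $x_i$ gives $\sum_{|\gamma|=j}\phi_i(f_\gamma)^2\le C(CL)^j/j!$.

Suppose the ball contains more than $k^d$ measurements. Then some combination of them, with a unit coefficient vector, annihilates all $f_\gamma$ with $|\gamma|<k$. Therefore

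$$\frac1{\operatorname{cond}\Theta}\le\lambda_{\min}(\Theta)\le CN\sum_{j\ge k}\frac{(CL)^j}{j!}.$$

This is false when $k$ is a large multiple of $L$. The support of a column is covered by $O(L_\epsilon^d)$ such balls, which gives the count.

For the last assertion we adapt the standard argument of [24, Chapter 12]. Fix a nonzero smooth function $0\le\varphi\le1$ supported in the unit ball. Put $R=R_0/\min(q,1)$ with $R_0\ge1$, and $z_i'=R^{\deg p_i}z_i$. For real $z$,

$$\int\varphi(\xi/R)|E_z|^2d\xi=R^d\sum_{i,j}z_i'z_j'\int\varphi(\xi)\,p_i(\mathrm i\xi)\overline{p_j(\mathrm i\xi)}\,e^{\mathrm iR\xi\cdot(x_i-x_j)}d\xi.$$

The blocks with $x_i=x_j$ are uniformly positive definite. By integration by parts and separation, the other entries have absolute row sums $O(R_0^{-d-1})$. For a large fixed $R_0$, the integral is thus at least $c|z|^2$. So $\lambda_{\min}(\Theta)\ge ce^{-R^2/2}$, while $\|\Theta\|\le CN$. ∎

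## Appendix B. Proofs for non-closed measurements

### B.1. Proof of Theorem 4.5

Since $V$ is not closed, there is $\mu\in\mathbb R^d$ with $\tau_\mu V\not\subset V$. We construct a trigonometric polynomial $u$ and a cell that annihilates $u$ but detects $e^{\mu\cdot x}u$. In this subsection, $x_1,\dots,x_d$ denote coordinates.

**Step 1: a function determined by its zeros.** For a large odd integer $n>J$, put

$$u_0(x)=\prod_{j=1}^n\sin\big(\pi(x_1+2jx_2)\big),\qquad\xi_*=\pi\sum_{j=1}^n(e_1+2je_2).$$

Let $\theta=\pi e_1$ and $R=|\xi_*|$. Let $\mathcal T$ be the complex span of the waves $e^{\mathrm i\xi\cdot x}$ with $\xi\in\theta+2\pi\mathbb Z^d$ and $|\xi|\le R$, and put $m=\dim\mathcal T$. The space $\mathcal T$ is invariant under conjugation. It contains $u_0$, and $\pm\xi_*$ are frequencies of $u_0$.

For large $n$, the frequencies of $\mathcal T$ contain a tensor grid with $J+1$ points per side. No nonzero polynomial of degree at most $J$ vanishes on such a grid. So elements of $\mathcal T$ attain every Taylor polynomial of degree at most $J$ at the origin.

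We claim that any $v\in\mathcal T$ vanishing on the $n$ hyperplanes $x_1+2jx_2=0$ is a multiple of $u_0$. In the variables $Z_k=e^{2\pi\mathrm ix_k}$, the function $e^{-\mathrm i\pi x_1}v$ is a Laurent polynomial. It has the distinct roots $Z_1=Z_2^{-2j}$, so it is divisible by $\prod_j(Z_1Z_2^{2j}-1)$. Thus $v=u_0w$ for a trigonometric polynomial $w$.

The convex hull of the frequencies of a product is the Minkowski sum of the two convex hulls. Each frequency $\eta$ of $w$ therefore satisfies $|\eta\pm\xi_*|\le R=|\xi_*|$ for both signs. The parallelogram law forces $\eta=0$, which proves the claim.

The points where $\nabla u_0\ne0$ are dense in these hyperplanes. By the claim, we can choose $m-1$ of them whose evaluation functionals are linearly independent on $\mathcal T$.

**Step 2: perturbation.** Choose a real $u_1\in\mathcal T$ such that $p(\partial)u_1(0)=0$ for all $p\in V$, but not for all $p\in\tau_\mu V$. Since $u_0$ vanishes to order $n>J$ at $0$, the function $u=u_0+tu_1$ has the same property for every $t\ne0$.

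For small real $t\ne0$, the implicit function theorem gives a zero of $u$ near each of the $m-1$ chosen points. Evaluations at these zeros remain independent. Their common kernel in $\mathcal T$ is therefore $\mathbb Cu$.

**Step 3: the cell.** Let $p_1=1,\dots,p_r$ be a homogeneous orthonormal basis of $V$. Consider the functionals

$$v\mapsto(\tau_\mu p_a)(\partial)v(0),\qquad a=1,\dots,r.$$

They are independent on $\mathcal T$ by Step 1, and they do not all annihilate $u$. So $m-r$ of the evaluations from Step 2 complete them to a basis of $\mathcal T^*$.

Evaluations at points congruent modulo $\mathbb Z^d$ agree up to sign on $\mathcal T$. Hence the selected points and $0$ are pairwise incongruent, and we may move them into $[0,1)^d$.

Let the cell consist of $p_1,\dots,p_r$ at $0$ and Diracs at the selected points. It annihilates $u$, so $D(0)=0$. At $\eta=-\mathrm i\mu$, the rows of the matrix in Definition 4.4 are nonzero multiples of the basis functionals just constructed. So $D(-\mathrm i\mu)\ne0$. ∎

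### B.2. Proof of Theorem 4.6

We construct a vector $v$ of derivative data for which $v^*\Theta^{-1}v$ is large, although $|U^Tv|^2$ is small for every suitably normalized local $U$. Constants depend only on the cell.

We use Videnskii's inequality [5, Section 5.1, E.19] in the following form. If $P$ is a trigonometric polynomial of degree at most $\varrho$, where $\varrho\ge1$, and $0<t\le1$, then

$$\max_{[-t,t]}|P'|\le\frac{4\varrho^2}{t}\max_{[-t,t]}|P|. \tag{B.1}$$

The complex case follows from the real one by multiplying by a phase and taking real parts.

**Step 0: normalization.** Put

$$n=\lfloor1/(16h)\rfloor,\qquad\varrho=\lceil\rho\rceil+1,\qquad\beta=4\varrho^2s.$$

If $n<\beta^2$, then $h^{-1}\le C(\rho s)^4$, and (4.1) follows from $\kappa(U)\ge1$. So assume $n\ge\beta^2$. In particular $s\le\sqrt n$, and $h$ is small when $s_0$ is large.

Rescale space so that the period is $1$. The symbols are homogeneous, so this only rescales the measurements. Rescaling the rows of $U$ accordingly preserves $\kappa(U)$ and the supports of the columns. Put the origin at a lattice point nearest the center of the cube. Index the periodic measurements by $(k,a)$. All those with $|k|_\infty\le3n$ belong to the family.

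For (D), (M) and (G) respectively, define

$$f(\xi)=\frac{R^2}{\max(|\xi|^2,h^2)},\qquad f(\xi)=\frac{\alpha^2h^2+R^2}{\alpha^2h^2+|\xi|^2},\qquad f(\xi)=e^{(R^2-|\xi|^2)/2}.$$

Multiply the kernel by a constant so that its spectral density is $f^s$ for (M) and (G), and its native norm is $R^{-s}\|\cdot\|_s$ for (D). In all three cases,

$$z^*\Theta z\le2\int f^s|E_z|^2. \tag{B.2}$$

For (D), this follows from Cauchy–Schwarz. Indeed, the rescaled form of (A.1) is $h^s\|u\|_0\le\|u\|_s$, and it gives $\int f^{-s}|\hat u|^2\le2R^{-2s}\|u\|_s^2$.

The functions $f$ have the following properties, uniformly in $h$ and $\alpha$.

- They are radial and nonincreasing, and equal $1$ on $|\xi|=R$.
- $\log f$ is Lipschitz on compact subsets of $\mathbb R^d\setminus\{0\}$.
- $f(\xi)\le C\min(h^{-2},|\xi|^{-2})$.
- For each $R_1>R$, there is $\vartheta<1$ with $f\le\vartheta$ on $|\xi|\ge R_1$.

Let $\Gamma\ge1$ be a uniform upper bound for $\max_bf(\xi^b)$. If all $|\xi^b|$ equal $R$, take $\Gamma=1$.

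We may assume $\kappa(U)<\infty$ and scale $U$ so that

$$UU^T\preceq\Theta^{-1}\preceq\kappa(U)\,UU^T. \tag{B.3}$$

Since $D(0)=0$, there is a unit vector $\lambda\in\mathbb C^m$ with $\lambda^Tg(\xi^b)=0$ for all $b$. The Dirac rows of the matrix in Definition 4.4 depend on $\eta$ only through nonzero scalar factors. As $D\not\equiv0$, these rows are independent. So $\lambda_{a_0}\ne0$ for some *derivative* index $a_0$.

**Step 1: the test vectors.** Define the binomial window and its Fourier series by

$$\omega_k=\prod_{j=1}^d4^{-n}\binom{2n}{n+k_j},\qquad\hat\omega(\eta)=\sum_k\omega_ke^{\mathrm i\eta\cdot k}=\prod_{j=1}^d\cos^{2n}(\eta_j/2).$$

It is supported in $|k|_\infty\le n$, and $\sum_k\omega_k^2\ge cn^{-d/2}$. The identity $|\cos(x+\mathrm iy)|^2=1-\sin^2x+\sinh^2y$ gives

$$|\hat\omega(\eta+\mathrm i\mu)|\le\exp\big(-n|\eta|^2/\pi^2+n|\mu|^2\big)\qquad(\eta\in[-\pi,\pi]^d,\ |\mu|\le1). \tag{B.4}$$

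Set

$$z_{k,a}=\omega_ke^{-\mathrm i\theta\cdot k}\lambda_a,\qquad v_{k,a}=\omega_ke^{\mathrm i\theta\cdot k}\,\mathbf 1_{a=a_0},$$

with all other entries zero. Then $|z^Tv|\ge cn^{-d/2}$.

**Step 2: $v$ has large energy.** We have $E_z(\xi)=\hat\omega(\xi-\theta)\,\lambda^Tg(\xi)$. In (B.2), write $\xi=\xi'+\eta$ with $\xi'\in\theta+2\pi\mathbb Z^d$ and $\eta\in[-\pi,\pi]^d$.

Fix $\eta_0>0$ so small that $\eta_0<\frac12\min_b|\xi^b|$ and that $|\xi'|\ge R+2\eta_0$ for every $\xi'$ other than $\xi^1,\dots,\xi^m$. We split the integral into three regions and use (B.4) with $\mu=0$.

*The region $|\eta|>\eta_0$.* For $s\ge J+d$ we have $\int f^s|g|^2\le(C/h^2)^s$. Since $s\le\sqrt n$ and $1/h\le32n$, this region contributes at most

$$(C/h^2)^se^{-cn}\le Cn^{-d/2-1}.$$

*The region $|\eta|\le\eta_0$, $|\xi'|>R$.* Here $f^s|g|^2\le C\vartheta^{s-J-d}|\xi|^{-2d}$, which is summable over $\xi'$. The contribution is at most $Ce^{-cs}n^{-d/2}$.

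*The region $|\eta|\le\eta_0$, $\xi'=\xi^b$.* Here $|\lambda^Tg(\xi)|\le C|\eta|$ and $f^s\le\Gamma^se^{Cs|\eta|}$. Since $s\le\sqrt n$, the contribution is at most

$$C\Gamma^s\int|\eta|^2e^{Cs|\eta|-2n|\eta|^2/\pi^2}d\eta\le C\Gamma^sn^{-d/2-1}.$$

Altogether, $z^*\Theta z\le Cn^{-d/2}(e^{-cs}+\Gamma^s/n)$. Since $|z^Tv|^2\le(z^*\Theta z)(v^*\Theta^{-1}v)$, we get

$$v^*\Theta^{-1}v\ge cn^{-d/2}\min\{e^{cs},\Gamma^{-s}n\}. \tag{B.5}$$

**Step 3: local combinations respond weakly to $v$.** Let $|k_0|_\infty\le n$. Let $w\in\mathbb C^N$ be supported in the cells $|k-k_0|_\infty\le\varrho$, with $w^*\Theta w\le1$. We claim that

$$|w^Tv|\le C(\varrho s)^Cn^{-d/2}e^{-|k_0|/\sqrt n}. \tag{B.6}$$

We first show that

$$\int_{|\xi|\le R+\sqrt d/s}|E_w|^2\le C(\varrho+s^2)^d. \tag{B.7}$$

For (M) and (G), this holds because $f^s\ge c$ on that ball. For (D), take $\chi$ from (A.2), equal to $1$ near these cells, with width $s^2$. Its support lies in the domain because $n\ge\beta^2$. For $\xi$ in the ball,

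$$\|\chi e^{\mathrm i\xi\cdot x}\|_s\le\sum_{j=0}^s\binom sj|\xi|^{s-j}\|\chi\|_j\le C(\varrho+s^2)^{d/2}(R+C/s)^s.$$

Hence $|E_w(\xi)|\le R^{-s}\|\chi e^{\mathrm i\xi\cdot x}\|_s\le C(\varrho+s^2)^{d/2}$, which proves (B.7).

Now define

$$P_a(\eta)=\sum_kw_{k,a}\,e^{\mathrm i\theta\cdot k}e^{\mathrm i\eta\cdot(k-k_0)}.$$

These are trigonometric polynomials of degree at most $\varrho$ in each variable, and

$$E_w(\xi^b+\eta)=e^{\mathrm i\eta\cdot k_0}\sum_aP_a(\eta)\,g_a(\xi^b+\eta).$$

Write $P=P_{a_0}$ and $Q=[-1/s,1/s]^d$. Cramer's rule and (B.7) give

$$\int_Q|D|^2|P|^2\le C(\varrho+s^2)^d.$$

Let $H=\max_Q|P|$. By (B.1), the first partial derivatives of $P$ are bounded by $\beta H$ on $Q$. So $|P|\ge H/2$ on a subcube of $Q$ of side $t=1/(2d\beta)$.

Some derivative of $D$ of order $\deg D$ is a nonzero constant. By scaling and equivalence of norms on polynomials, the integral of $|D|^2$ over any cube of side $t$ is at least $ct^{d+2\deg D}$. Therefore $H\le C(\varrho s)^C$.

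Iterating (B.1) gives $|\partial^\gamma P(0)|\le\beta^{|\gamma|}H$. By Taylor's series,

$$|P(\zeta)|\le He^{\beta|\zeta|_1}\qquad(\zeta\in\mathbb C^d). \tag{B.8}$$

Finally,

$$w^Tv=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\hat\omega(\eta)\,e^{\mathrm i\eta\cdot k_0}P(\eta)\,d\eta.$$

The integrand is a trigonometric polynomial, so we may replace $\eta$ by $\eta+\mathrm i\mu$. Choose $\mu$ of length $n^{-1/2}$ in the direction of $k_0$. Then (B.4), (B.8) and $\beta\le\sqrt n$ give (B.6).

**Step 4: summation.** Assign each column of $U$ that meets the support of $v$ to one $k_0$ with $|k_0|_\infty\le n$ for which it has a nonzero entry in row $(k_0,a_0)$. Let $U_{k_0}$ collect the columns assigned to $k_0$.

Let $e$ be a complex unit vector. Since $a_0$ is a derivative index, locality shows that $w=U_{k_0}e$ is supported in the cells $|k-k_0|_\infty\le\varrho$. By (B.3), $w^*\Theta w\le1$. Taking the supremum over $e$, we see that the right side of (B.6) bounds $|U_{k_0}^Tv|$. Hence

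$$|U^Tv|^2\le C(\varrho s)^Cn^{-d}\sum_{k_0}e^{-2|k_0|/\sqrt n}\le C(\varrho s)^Cn^{-d/2}.$$

By (B.3), $v^*\Theta^{-1}v\le\kappa(U)|U^Tv|^2$. Comparing with (B.5) proves (4.1). ∎

## Appendix C. Proofs of Theorem 4.1 and Corollary 4.7

*Proof of Theorem 4.1.* Suppose $V$ is closed. If $h_X\le1/4$, the balls of radius $h_X$ about $X$ cover $(\frac14,\frac34)^d$. So in every case $h_X\ge N^{-1/d}/4$, and $1/q\le4N^{1/d}/\delta$. Substituting this in Theorem 4.3(1) proves the first part.

Suppose $V$ is not closed, and take the cell from Theorem 4.5. Repeat it with period $h=(e\Gamma)^{-s}$ and keep the points in $[h,1-h]^d$. For large $s$, this is a $V$-family whose homogeneity is at least some $\delta_0>0$ independent of $s$. It has $l_M\le h$ and $\log(2N)\le Cs$.

For every ordering of the derivative measurements, $U^\rho$ is $2\rho h$-local. If $\operatorname{err}(U^\rho)\le1/2$, then $\kappa(U^\rho)\le3$. Theorem 4.6 then forces $\rho\ge e^{c's}$ for large $s$. Dividing by $\log(2N)$ proves the second part. ∎

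*Proof of Corollary 4.7.* Here $N\asymp h^{-d}$, $q\asymp h$, and the homogeneity is bounded below. Choose $c_1$ with $c_1\log\Gamma\le1/2$. The minimum in (4.1) is then at least a positive power of $1/h$, while $s=O(\log N)$. This proves the first part.

For the closure and (D), Theorem 4.3(1) allows $\rho=O(\log^3(N/\epsilon))$. For (G), the separation in units of $\sigma$ is at least $c/\sqrt s$. So $L=O(\log N)$, and Theorem 4.3(2) applies. ∎
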